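# Strategy Logic: On the Cost of the Prenex Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Strategy Logic* (SL) specifies multi-agent systems by quantifying explicitly over strategies. Much of its theory, including the *elementary semantics* of Mogavero, Murano, Perelli, and Vardi, is developed for the nested-goal fragment SL[NG], whose quantifiers are gathered in prefixes. In first-order logic such a restriction is harmless.

In this paper, we determine what it costs in SL, for a fixed set of agents. A sentence of size $n$ in which no quantifier lies under more than $d$ until operators has a prenex equivalent, over all concurrent game structures, of size $d$-fold exponential in $O(n)$. Thus SL[NG] is as expressive as SL. Our main result is that this bound is optimal for every fixed $d\ge1$, if sentences may use linearly many propositions. The lower bound holds for alternation-free sentences, on finite structures with one agent and two actions, against all of SL[NG]. With seven propositions, the cost is still non-elementary. The blow-up comes from forced moves: cubic size suffices when every non-absorbing state has at least two successors. Finally, we show that some three-agent Boolean-goal sentence expresses a property that no SL[NG] sentence defines under the elementary semantics.

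## 1. Introduction

A specification for a system of interacting components has to say what each of them can achieve with, or against, the others. The logic ATL\* [AHK02] does this with modalities in which strategies stay implicit. Chatterjee, Henzinger, and Piterman [CHP10] made strategies the values of variables, in two-player turn-based games. Mogavero, Murano, Perelli, and Vardi [MMPV14] studied the resulting formalism, *Strategy Logic* (SL), for concurrent games with any number of agents. In SL a quantifier may occur anywhere, so a strategy can be chosen in the middle of a play while older ones remain in use.

The analysis in [MMPV14] rests on the syntactic chain
$$\mathrm{SL}\supset\mathrm{SL[NG]}\supset\mathrm{SL[BG]}\supset\mathrm{SL[1G]}$$
formed with the *nested-goal*, *Boolean-goal*, and *one-goal* fragments. Already in SL[NG], quantifiers must be gathered in prefixes that bind all free variables. A prefix can then be replaced by a *dependence map*, the analogue of a tuple of Skolem functions. One can also ask whether the map can be *elementary*, that is, act separately on each history. For sentences of other shapes, the elementary semantics is left to future work.

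This raises two questions. Can those sentences simply be rewritten in prenex form, and at what cost? Can rewriting also remove the need for non-elementary dependence maps? We answer both.

Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The *depth* of a formula is the largest number of until operators above one of its quantifiers. The set of agents is fixed throughout.

Our main result is a lower bound. For all $d,n\ge1$, we construct a sentence of depth $d$ and size $O(dn)$, over $O(n+d)$ propositions, whose SL[NG] equivalents all have size at least $\exp_d(n)$. It has only $d+1$ quantifiers, all universal and none under a negation. The bound holds even if equivalence is required only on finite structures with one agent and two actions. When the number of actions is unrestricted, a prenex equivalent also needs a $d$-fold exponential *number of quantifiers*, however large its matrix is.

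We then prove the matching upper bound. Every sentence of size $n$ and depth $d$ has a prenex equivalent of size $\exp_d(O(n))$, valid on all structures, including those with infinitely many states or actions. Hence SL[NG] and SL are equally expressive, and in the worst case each level of until that the quantifiers must cross costs exactly one exponential.

Both bounds come from the same phenomenon. To move a quantifier out of an until, one has to name the position at which it is evaluated. A strategy can mark a position only if a choice is made there. Along a stretch of forced moves there is no choice, and a quantifier-free formula of size $m$ carries only $m$ bits about the strategies backwards from the end of the stretch. This limits what SL[NG] can say about the stretch, which gives the lower bound. It also implies that $2^m$ sample assignments suffice to identify the first position where a quantified formula holds, which gives the upper bound. If every non-absorbing state has at least two successors, the cost falls to $O(n^3)$.

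Finally, we show that the normal form cannot be strengthened in three natural ways: goals cannot be unnested, quantifier alternation cannot be bounded, and dependence maps cannot be made elementary. The last two examples use three agents and unboundedly many actions. The non-elementary sentence of [MMPV14] is equivalent to a CTL\* formula, so its non-elementariness disappears on rewriting. Ours survives every rewriting into SL[NG].

*Related works.* The closest result is due to Laroussinie and Markey [LM14, Proposition 3.1]. They put Quantified CTL in prenex form by marking one node with a fresh proposition and moving the quantifiers past that node. Lemma 4.2 follows their plan. The new step is to name positions at which nothing can be marked. Strategies already stand in for propositions, on one specially designed structure, in the hardness proof of [MMPV14]. Their ability to distinguish bisimilar histories was studied by Gutierrez et al. [GHPW19]. Pshenitsyn [Psh26] codes a set of states by the second move of a strategy, as we do in Section 5.

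Nested codes of the kind used in Section 3 go back to Stockmeyer [Sto74] and underlie the non-elementary bounds of [FG04, DGKS07]. Counting the states of an automaton is a standard way to prove succinctness gaps [EVW02]. Model checking is Tower-complete already for SL[BG] [BGM15], so its complexity does not separate SL from SL[NG]. Gardy, Bouyer, and Markey [GBM18] study dependence maps that may also inspect prefixes of the current history. Our result on elementariness concerns only the original notion of [MMPV14].

*Outline.* Section 2 recalls the logic. Section 3 proves the lower bounds, and Section 4 gives the translations into prenex form. Section 5 treats the three stronger normal forms. The only substantial external result we use is the strictness of the monadic hierarchy, in Section 5.

## 2. Strategy Logic

In this section, we recall the structures, syntax, and semantics of [MMPV14], in a notation suited to moving quantifiers. Constants hidden in $O(\cdot)$ may depend on the number of agents.

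### 2.1 Underlying framework

**Definition 2.1 (Concurrent Game Structures).** A *CGS* $\mathcal G$ consists of:

- finite non-empty sets $\mathrm{AP}$ of propositions and $\mathrm{Ag}$ of agents;
- countable non-empty sets $\mathrm{Ac}$ of actions and $\mathrm{St}$ of states;
- an initial state $s_0$ and a labeling $\mathrm{St}\to2^{\mathrm{AP}}$;
- a transition function $\tau:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{St}$.

A state is *absorbing* if it is its own only successor. A *track* is a finite sequence of states that starts in $s_0$ and follows transitions. It carries the label of its last state. Tracks form a tree, in which the *children* of a track are its one-step extensions. A *branch* from $\rho$ is an infinite sequence $\rho=\rho_0,\rho_1,\dots$ of tracks, each a child of the preceding one.

A *strategy* maps tracks to actions, an *assignment* $\chi$ maps variables to strategies, and a *binding* $b$ maps agents to variables. The *$b$-play from $\rho$ under $\chi$* is the branch from $\rho$ along which every agent $a$ follows $\chi(b(a))$.

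### 2.2 Syntax

**Definition 2.2 (SL Syntax).** Formulas are given by the grammar
$$\varphi::=\mathsf t\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X_b\varphi\mid\varphi\,\mathsf U_b\,\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid[\![x]\!]\varphi .$$
The variables in the range of $b$ are free in $\mathsf X_b\varphi$ and $\varphi\,\mathsf U_b\,\psi$. A *sentence* has no free variables. The *size* $|\varphi|$ is the number of nodes of the syntax tree. The *depth* is the largest number of until operators above a quantifier, and is $0$ if there is no quantifier.

We write $\mathsf F_b\varphi$ for $\mathsf t\,\mathsf U_b\,\varphi$ and use $\leftrightarrow$ as an abbreviation.

The syntax of [MMPV14] has a release operator and separate bindings $(a,x)$. Our $\mathsf X_b$ and $\mathsf U_b$ stand for the usual operators preceded by all the bindings $(a,b(a))$. Conversely, given a sentence in the original syntax, rename its quantified variables apart and express release by until and negation. Then index each temporal operator with the bindings in force at that point, and delete the separate bindings. Both conversions are linear in size. They preserve depth, if release counts as until, and the following fragments, up to deleting vacuous quantifiers.

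**Definition 2.3 (Syntactic Fragments).** A *prefix* of a formula is a maximal sequence of consecutive quantifiers in it.

- A formula is in SL[NG] if each of its prefixes starts a sentence.
- It is in SL[BG] if, in addition, any two nested temporal operators with no quantifier between them have the same binding.
- A formula is *prenex* if it has the form $\wp\mu$, with $\wp$ a sequence of quantifiers and $\mu$ quantifier-free.

Every prenex sentence is in SL[NG], but SL[NG] also allows nested subsentences. Our upper bounds produce prenex sentences, while our size lower bound applies to all of SL[NG].

### 2.3 Semantics

**Definition 2.4 (SL Semantics).** The relation $\chi,\rho\models\varphi$ is the usual one for propositions and Boolean connectives. The quantifiers $\langle\!\langle x\rangle\!\rangle$ and $[\![x]\!]$ range existentially and universally over all strategies. If $\rho_0,\rho_1,\dots$ is the $b$-play from $\rho$ under $\chi$, then:

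1. $\chi,\rho\models\mathsf X_b\varphi$ iff $\chi,\rho_1\models\varphi$;
2. $\chi,\rho\models\varphi\,\mathsf U_b\,\psi$ iff there is $t$ such that $\chi,\rho_t\models\psi$ and $\chi,\rho_i\models\varphi$ for all $i<t$.

For a sentence, $\mathcal G\models\varphi$ means that $\varphi$ holds at the track $s_0$.

In [MMPV14], the track is forgotten and all strategies are translated along it. The two definitions agree, because every strategy from the last state of $\rho$ is the translation along $\rho$ of a strategy from $s_0$. In our presentation, quantifiers have *the same range at every track*. We often use the unfolding law
$$\varphi\,\mathsf U_b\,\psi\;\equiv\;\psi\vee\bigl(\varphi\wedge\mathsf X_b(\varphi\,\mathsf U_b\,\psi)\bigr).\tag{1}$$

## 3. Prenex-Form Hardness

In Subsection 3.1, we build a short sentence that compares a word, spelled out by forced moves, with the choices available after it. In Subsection 3.2, we show that the comparison has no short description in SL[NG].

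We use one agent and identify a binding with its variable. The proofs apply unchanged to more agents, by letting only one of them affect the transitions.

### 3.1 Words and libraries

Fix $d,n\ge1$. Let $A_0$ be the powerset of a set $\{p_1,\dots,p_{n+2}\}$ of propositions. Given $A_k$, split it into pairs, and let $A_{k+1}$ consist of the subsets of $A_k$ that contain exactly one element of each pair. All members of $A_{k+1}$ have the same cardinality, and $|A_{k+1}|=2^{|A_k|/2}$. By induction $|A_k|\ge4\exp_{k+1}(n)$, and therefore
$$|A_d|\ge2^{2\exp_d(n)}.\tag{2}$$

We also use propositions $o$, $\mathit{open}_0,\dots,\mathit{open}_d$, and $\mathit{close}_1,\dots,\mathit{close}_d$. A *letter* is a set of propositions.

**Definition 3.1 (Codes).** The *code* of $a\in A_0$ is the letter $a\cup\{\mathit{open}_0\}$. For $k\ge1$, the code of $a\in A_k$ consists of the letter $\{\mathit{open}_k\}$, the codes of the elements of $a$ in a fixed order, and the letter $\{\mathit{close}_k\}$. For $C\subseteq A_d$, the word $w_C$ is a fixed concatenation of the codes of the elements of $C$.

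**Definition 3.2 (Libraries).** Let $\emptyset\ne B\subseteq A_d$. A *library for $B$* has an initial state $e$ and one state for each element of each $A_k$, $0\le k\le d$. A state $a\in A_0$ is absorbing and labeled $a\cup\{o\}$. The other states just named are labeled $\{o\}$.

The *options* of $e$ are the elements of $B$. For $k\ge1$, the options of $a\in A_k$ are its elements. There are two kinds of library.

- In the *direct* library there are $|A_d|$ actions, and the successors of each non-absorbing state are its options.
- In the *binary* library there are two actions, and each state with options is joined to them by a finite binary tree of unlabeled auxiliary states.

For a word $w$ and a library $L$, the structure $\mathcal G(w,L)$ puts in front of $e$ a chain of states labeled by the letters of $w$. Every action leads from a chain state to the next one, and from the last one to $e$. If $w$ is empty, $\mathcal G(w,L)=L$.

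Let $\mathsf J_x\theta$ abbreviate $\mathsf X_x(\neg o\,\mathsf U_x\,(o\wedge\theta))$. This formula follows $x$ to the next state labeled with $o$ and evaluates $\theta$ there. Define
$$\begin{aligned}
\mathit{read}_i&=\mathsf J_{x_d}\,\mathsf J_{x_d}\mathsf J_{x_{d-1}}\cdots\mathsf J_{x_0}\,p_i,\\
\psi_0&=\mathit{open}_0\wedge\textstyle\bigwedge_{i=1}^{n+2}(p_i\leftrightarrow\mathit{read}_i),\\
\psi_k&=\mathit{open}_k\wedge[\![x_{k-1}]\!]\,(\neg\mathit{close}_k\,\mathsf U_{x_{k-1}}\,\psi_{k-1})\qquad(1\le k\le d),\\
\Phi_{d,n}&=[\![x_d]\!]\,\mathsf F_{x_d}\psi_d .
\end{aligned}$$
The sentence $\Phi_{d,n}$ has size $O(dn)$ and depth $d$. Its $d+1$ quantifiers are universal, and none occurs under a negation.

**Lemma 3.3 (Covering).** *Let $L$ be a library for $B$, and $w$ a concatenation of codes of elements of $A_d$. Then $\mathcal G(w,L)\models\Phi_{d,n}$ iff the code of every element of $B$ is among them.*

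*Proof.* Evaluate $\mathit{read}_i$ at a position of the chain. The first jump reaches the unique track that ends in $e$. The remaining jumps visit states
$$a_d\in B,\quad a_{d-1}\in a_d,\quad\dots,\quad a_0\in a_1,$$
which depend on the assignment but not on the starting position. The formula $\mathit{read}_i$ holds iff $p_i\in a_0$.

The state $a_k$ depends only on $x_d,\dots,x_k$. When these are fixed and $x_{k-1}$ varies, $a_{k-1}$ takes every value in $a_k$. Likewise, $a_d$ takes every value in $B$.

We claim that $\psi_k$ holds at the first position of the code of $a\in A_k$ iff $a=a_k$. This is clear for $k=0$. For $k\ge1$, the until in $\psi_k$ can be fulfilled only at the first position of the code of an element of $a$. By induction, it holds iff $a_{k-1}\in a$. So $\psi_k$ holds iff $a_k\subseteq a$. The two sets have the same cardinality, which proves the claim.

The formula $\psi_d$ fails wherever $\mathit{open}_d$ fails. Hence $\Phi_{d,n}$ says that each $a_d\in B$ is listed in $w$. ∎

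### 3.2 Non-elementary lower bounds

Fix a library $L$. The tracks of $\mathcal G(w,L)$ that have left the chain correspond bijectively to the tracks of $L$, and actions on the chain have no effect. So the truth of a formula $\theta$ at the initial track depends only on the assignment induced on $L$. Let $\|\theta\|_w$ be the set of assignments of $L$ that make it true.

For a letter $\sigma$, the set $\|p\|_{\sigma w}$ is full or empty according to whether $p\in\sigma$. Boolean connectives act as set operations. A quantifier acts by an operation on sets of assignments of $L$ that does not depend on the word. Finally,
$$\|\mathsf X_x\theta\|_{\sigma w}=\|\theta\|_w,\qquad
\|\theta\,\mathsf U_x\,\theta'\|_{\sigma w}=\|\theta'\|_{\sigma w}\cup\bigl(\|\theta\|_{\sigma w}\cap\|\theta\,\mathsf U_x\,\theta'\|_w\bigr).\tag{3}$$

**Theorem 3.4 (SL[NG] Size).** *Let $\Psi$ be an SL[NG] sentence equivalent to $\Phi_{d,n}$ on all finite one-agent CGSs with two actions. Then $|\Psi|\ge\exp_d(n)$.*

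*Proof.* Let $L$ be the binary library for $A_d$, and put $m=|\Psi|$. Let $S$ contain all subformulas of $\Psi$, except those that begin with a quantifier and are not sentences. Because $\Psi$ is in SL[NG], every member of $S$ is of one of three kinds:

- an atom;
- a Boolean or temporal operator applied to members of $S$;
- a sentence $\wp\psi$ with $\psi\in S$.

Call $(\|\theta\|_w)_{\theta\in S}$ the *profile* of $w$. By the rules above, the profile of $\sigma w$ is determined by $\sigma$ and the profile of $w$. Thus, if $w$ and $w'$ have the same profile, so do $uw$ and $uw'$ for every word $u$.

Let $\mathfrak B$ be the Boolean algebra generated by the sets $\|\theta\|_\varepsilon$, for $\theta\in S$. It has at most $2^{2^m}$ elements. We show that $\|\theta\|_w\in\mathfrak B$ for all $w$ and all $\theta\in S$, by induction on $w$ and then on $\theta$. The empty word is covered by definition. Atoms and sentences give the full or the empty set. The other cases are Boolean operations, by (3). Consequently, there are at most $2^{m2^m}$ profiles.

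Now take distinct $C,C'\subseteq A_d$, say with $C\not\subseteq C'$, and put $u=w_{A_d\setminus C}$. By Lemma 3.3, $\Phi_{d,n}$ holds in $\mathcal G(uw_C,L)$ and fails in $\mathcal G(uw_{C'},L)$. The same is true of $\Psi$, so $w_C$ and $w_{C'}$ have different profiles. There are therefore at least $2^{|A_d|}$ profiles. With (2), this gives
$$2^{2m}\ge m2^m\ge|A_d|\ge2^{2\exp_d(n)}.\qquad∎$$

A growing vocabulary is not needed for a non-elementary gap.

**Corollary 3.5 (Fixed Vocabulary).** *Over seven propositions, there are alternation-free sentences of size $O(d^2)$ whose SL[NG] equivalents, on finite one-agent CGSs with two actions, all have size at least $\exp_d(1)$.*

*Proof.* Take $n=1$ and use the propositions $p_1,p_2,p_3,o,\mathit{open},\mathit{close},c$. In the codes, replace $\mathit{open}_k$ by $\mathit{open}$, and insert after that letter $k$ letters $\{c\}$ and one empty letter. In the sentence, replace $\mathit{open}_k$ by the formula of size $O(k)$ that recognizes this pattern with nested operators $\mathsf X_{x_d}$. Treat $\mathit{close}_k$ in the same way. The new tests hold exactly at the former bracket positions, so the proofs of Lemma 3.3 and Theorem 3.4 are unchanged. ∎

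One might still hope to keep the prefix short and put the whole cost into the matrix. With unrestricted action sets, this also fails.

**Theorem 3.6 (Prefix Length).** *Let $\wp\mu$ be a prenex sentence equivalent to $\Phi_{d,n}$ on all finite one-agent CGSs. Whatever the size of $\mu$, the number $q$ of quantifiers in $\wp$ satisfies*
$$(n+2)\,q^{d+1}\ge2\exp_d(n).$$

*Proof.* Let $V$ be the set of variables of $\wp$. For $a\in A_d$, let $L_a$ be the direct library for $\{a\}$.

Consider an assignment of $L_a$ and a sequence $y$ of at most $d+1$ variables from $V$. Let $\rho(y)$ be the track obtained from $e$ by making the $i$-th move with the $i$-th variable of $y$. If $y$ has length $d+1$, this track ends in $A_0$. We call the resulting function $V^{d+1}\to A_0$ the *observation* of the assignment. There are at most $2^{(n+2)q^{d+1}}$ observations.

The truth at $\rho(y)$ of a quantifier-free formula over $V$ is determined by the formula, $y$, and the observation, independently of $a$. To see this, use downward induction on the length of $y$ and then induction on the formula. At length $d+1$, the state is absorbing and the observation gives its label. At smaller lengths, the label is $\{o\}$, the operator $\mathsf X_x$ passes to $\rho(yx)$, and until is handled by (1).

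By (3), each word $w$ therefore has a set $H_w$ of observations such that, in every $L_a$, an assignment belongs to $\|\mu\|_w$ iff its observation belongs to $H_w$.

Suppose $H_{w_C}=H_{w_{C'}}$. Then $\wp\mu$ has the same truth value in $\mathcal G(w_C,L_a)$ and $\mathcal G(w_{C'},L_a)$, for every $a$. By Lemma 3.3, $C=C'$. So there are at least $2^{|A_d|}$ sets of observations, and hence at least $|A_d|$ observations. Now apply (2). ∎

## 4. Prenex-Form Procedures

In this section, we show that prenex forms always exist and that Theorem 3.4 is tight. Subsection 4.1 reduces the problem to naming one position of a play. Subsection 4.2 solves it on arbitrary structures, and Subsection 4.3 solves it cheaply when there are no forced moves.

### 4.1 Pointers and markers

After renaming bound variables, quantifiers pass through Boolean connectives as in first-order logic. They also commute with $\mathsf X_b$, provided that the quantified variable does not occur in $b$. Only until remains. For it, we need to name just the *first* position at which a formula holds.

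**Definition 4.1 (Pointers).** Let $\mathcal K$ be a class of CGSs. Let $P$ be a quantifier-free formula whose variables, apart from those of a binding $b$, form a set $W$ of variables not occurring in $\varphi$. We call $P$ a *pointer for $\varphi$ along $b$* over $\mathcal K$ if the following holds for every structure in $\mathcal K$, every assignment, and every track. If $\varphi$ holds somewhere on the $b$-play from that track, and $t$ is the first such position, then the values of $W$ can be changed so that $t$ is the first position at which $P$ holds.

The variables of $W$ can be renamed freely, and we always take them fresh.

**Lemma 4.2 (Until Rule).** *Let $\varphi_1=\wp_1\mu_1$ and $\varphi_2=\wp_2\mu_2$ be prenex formulas such that the bound variables of each occur neither in the other nor in $b$. Let $P_1$ and $P_2$ be pointers along $b$ over $\mathcal K$ for $\neg\varphi_1$ and $\varphi_2$, with disjoint sets $W_1$ and $W_2$ of fresh variables. Then, over $\mathcal K$,*
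$$\varphi_1\,\mathsf U_b\,\varphi_2\;\equiv\;\langle\!\langle W_2\rangle\!\rangle\,[\![W_1]\!]\,\wp_2\,\wp_1\,(\nu_2\wedge\neg\nu_1),$$
*where*
$$\nu_2=\neg P_2\,\mathsf U_b\,(P_2\wedge\mu_2),\qquad
\nu_1=(\neg P_1\wedge\neg P_2)\,\mathsf U_b\,(P_1\wedge\neg P_2\wedge\neg\mu_1).$$

*Proof.* None of the displayed quantifiers affects the $b$-play. Fix values for $W_1$ and $W_2$, and let $t_j\in\mathbb N\cup\{\infty\}$ be the first position at which $P_j$ holds. These positions do not depend on the variables of $\wp_1$ and $\wp_2$.

The formula $\nu_2$ says that $t_2$ is finite and $\mu_2$ holds there. The formula $\neg\nu_1$ says that $\mu_1$ holds at $t_1$ if $t_1<t_2$. Hence $\wp_2\wp_1(\nu_2\wedge\neg\nu_1)$ expresses the following condition:

$(*)$ $t_2$ is finite, $\varphi_2$ holds at $t_2$, and $\varphi_1$ holds at $t_1$ if $t_1<t_2$.

*[Only if].* Suppose that the until holds. Choose $W_2$ so that $t_2$ is the first position satisfying $\varphi_2$. All earlier positions satisfy $\varphi_1$, so $(*)$ holds for every choice of $W_1$.

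*[If].* Suppose that some choice of $W_2$ makes $(*)$ true for every choice of $W_1$. Then $\varphi_2$ holds at $t_2$. If $\varphi_1$ failed before $t_2$, we could choose $W_1$ so that $t_1$ is the position of its first failure, contradicting $(*)$. ∎

Both of our pointer constructions use the following device. Given a finite set $\Theta$ of quantifier-free formulas, call a track *$\Theta$-sensitive* if, under some assignment, some member of $\Theta$ has different truth values at two of its children. A *fresh binding* is an injective binding onto fresh variables.

**Lemma 4.3 (Markers).** *There is a quantifier-free formula $M_\Theta$ on fresh variables, of size $O(\sum_{\theta\in\Theta}|\theta|)$, such that in every CGS:*

1. *some assignment makes $M_\Theta$ false at all tracks;*
2. *for every $\Theta$-sensitive track $\rho$, some assignment makes $M_\Theta$ true at $\rho$ and nowhere else.*

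*Proof.* Make one fresh copy of the variables of $\Theta$, and write $\theta'$ for the corresponding copy of $\theta$. With two further fresh bindings $u$ and $v$, put
$$M_\Theta=\bigvee_{\theta\in\Theta}\neg(\mathsf X_u\theta'\leftrightarrow\mathsf X_v\theta').$$
This formula is false wherever $u$ and $v$ prescribe the same actions, which proves Item 1. For Item 2, give the copied variables the values that witness sensitivity. Let $u$ and $v$ lead from $\rho$ to the two distinguished children, and let them agree at all other tracks. ∎

### 4.2 Arbitrary structures

**Lemma 4.4 (Exponential Pointers).** *Every prenex formula $\varphi=\wp\mu$, with $|\mu|=m$, has a pointer of size $O(m2^m)$ along any binding $b$, over the class of all CGSs.*

*Proof.* Let $\Theta$ be the set of subformulas of $\mu$. The *type* of an assignment at a track is the set of members of $\Theta$ that it satisfies there. There are at most $N=2^m$ types.

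Suppose that $\rho$ is not $\Theta$-sensitive, and let $\rho'$ be a child of $\rho$. Each assignment has the same type at all children of $\rho$. By (1) and induction on subformulas, its type at $\rho$ is then determined by the label of $\rho$ and its type at $\rho'$. In particular:

$(\dagger)$ Two assignments with the same type at $\rho'$ have the same type at $\rho$.

Let $\mu^1,\dots,\mu^N$ be copies of $\mu$ on disjoint sets of fresh variables. All variables are renamed, including those free in $\varphi$. Put
$$P=\neg\mathsf F_bM_\Theta\;\wedge\;\bigwedge_{j=1}^N\mu^j .$$

Let $\rho_0,\rho_1,\dots$ be a $b$-play under $\chi$, and let $t$ be least with $\chi,\rho_t\models\varphi$. We choose values for the fresh variables in two steps.

First, let $g<t$ be largest such that $\rho_g$ is $\Theta$-sensitive, and make $M_\Theta$ true exactly at $\rho_g$. If there is no such index, put $g=-1$ and make $M_\Theta$ false everywhere. In both cases, $\neg\mathsf F_bM_\Theta$ holds at $\rho_i$ iff $i>g$.

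Second, consider the types at $\rho_t$ of the assignments that satisfy $\mu$ there. There is at least one, because $\wp\mu$ holds at $\rho_t$. Choose assignments $\xi_1,\dots,\xi_N$ that realize exactly these types, with repetitions if necessary. Give the variables of $\mu^j$ the values prescribed by $\xi_j$.

Now $P$ holds at $\rho_t$. Suppose that it also holds at $\rho_i$ for some $i<t$. Then $i>g$, so none of $\rho_i,\dots,\rho_{t-1}$ is sensitive.

Let $\xi$ be any assignment that satisfies $\mu$ at $\rho_t$. It has the same type there as some $\xi_j$. By $(\dagger)$, the two also have the same type at $\rho_i$, where $\xi_j$ satisfies $\mu$. We have shown that
$$\{\xi:\xi,\rho_t\models\mu\}\subseteq\{\xi:\xi,\rho_i\models\mu\}.$$
Quantifiers are monotone and have the same range at both tracks. Therefore $\chi,\rho_t\models\wp\mu$ implies $\chi,\rho_i\models\wp\mu$, which contradicts the choice of $t$. ∎

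**Theorem 4.5 (SL Prenex Form).** *There is a constant $\kappa$, depending only on the number of agents, such that every formula of size $n$ and depth at most $d$ can be effectively translated into a prenex formula of size at most $\exp_d(\kappa n)$ that is equivalent to it on all CGSs. Sentences are translated into sentences. In particular, SL and SL[NG] are equally expressive.*

*Proof.* Work from the leaves upwards, leaving quantifier-free subformulas unchanged. Every operator other than until adds one symbol to the total size of the translations of its arguments.

For an until whose arguments have translations $\varphi_1$ and $\varphi_2$, apply Lemma 4.4 to $\varphi_2$ and to the prenex form of $\neg\varphi_1$. Then apply Lemma 4.2. The result, including its new quantifiers, has size at most $2^{c(|\varphi_1|+|\varphi_2|)}$, for an integer $c\ge1$ that depends only on the number of agents. No step creates a free variable.

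Define $E_0(n)=n$ and $E_{d+1}(n)=2^{cE_d(n)}$. These functions are strictly increasing, and $E_d(n+1)\ge2E_d(n)$ for $d\ge1$. So, for all $d$ and all $n_1,n_2\ge1$,
$$E_d(n_1)+E_d(n_2)+1\le E_d(n_1+n_2+1).$$
If an until of depth at most $d$ contains a quantifier, both of its arguments have depth at most $d-1$. Induction on the formula now bounds the size of the translation by $E_d(n)$.

Finally, $2c\,E_d(n)\le\exp_d(2cn)$ by induction on $d$. The step follows from $2c\le2^{cE_d(n)}$, which gives $2c\,E_{d+1}(n)\le2^{2cE_d(n)}$. Take $\kappa=2c$. ∎

Together with Section 3, this gives the exact cost of both complete and partial prenexing.

**Corollary 4.6 (Exact Cost).** *Fix the agents and $d\ge1$, and consider sentences of size at most $N$ and depth at most $d$, with no bound on the number of propositions.*

1. *The worst-case size of a smallest equivalent in SL[NG], or in prenex form, is $\exp_d(\Theta(N))$.*
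2. *For $0\le d'<d$, the worst-case size of a smallest equivalent of depth at most $d'$ is $\exp_{d-d'}(\Theta(N))$.*

*Proof.* Item 1 combines Theorems 3.4 and 4.5, since $|\Phi_{d,n}|=O(n)$ for fixed $d$.

For the upper bound in Item 2, apply Theorem 4.5 to the maximal subformulas that lie under exactly $d'$ until operators. There are at most $N$ of them, each of depth at most $d-d'$.

For the lower bound, suppose that $\Phi_{d,n}$ has an equivalent of depth at most $d'$ and size $s$. Theorems 3.4 and 4.5 give $\exp_{d'}(\kappa s)\ge\exp_d(n)$. Hence $\kappa s\ge\exp_{d-d'}(n)$. ∎

### 4.3 Structures without forced moves

Call a CGS *unforced* if each of its states is absorbing or has at least two successors. On these structures the tower of exponentials disappears.

**Theorem 4.7 (Unforced Prenex Form).** *Every sentence $\Phi$ of size $n$ is equivalent, over unforced CGSs, to a prenex sentence of size $O(n^3)$.*

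*Proof.* In Lemma 4.2, each $\wp_j$ and $\mu_j$ occurs once, and each pointer a bounded number of times. Being a pointer for a formula depends only on the meaning of that formula. It thus suffices to construct a pointer of size $O(n^2)$ for each subformula of $\Phi$ and for its negation.

Let $\theta^\circ$ be the LTL formula obtained from $\theta$ by erasing quantifiers and bindings. Let $\Lambda$ be the set of the formulas $\theta^\circ$ for subformulas $\theta$ of $\Phi$. It is closed under subformulas. For an LTL formula $\lambda$, write $\lambda_b$ for the result of indexing all its temporal operators with $b$.

Call a track $\rho$ *settled* if, for each extension $\rho'$ of $\rho$, including $\rho$ itself, all branches from $\rho'$ satisfy the same members of $\Lambda$. Extensions of settled tracks are settled. By induction on a subformula $\theta$ of $\Phi$, its truth value at a settled track, under any assignment, is that of $\theta^\circ$ on any branch from the track.

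Take fresh bindings $z,z',z''$, and put
$$D=\mathsf F_z\bigvee_{\lambda\in\Lambda}\neg(\lambda_{z'}\leftrightarrow\lambda_{z''}),\qquad\Theta=\{D\}\cup\{\lambda_z:\lambda\in\Lambda\}.$$
We show that every unsettled track $\rho$ is $\Theta$-sensitive. Its last state is not absorbing, so it has at least two children. There are two cases.

- *Some child is unsettled.* Let $z$ lead from that child to a track from which two branches disagree on $\Lambda$, and let $z'$ and $z''$ follow those branches. On the subtree of another child, let $z'$ and $z''$ agree. Then $D$ distinguishes the two children.
- *All children are settled.* Then two branches from $\rho$ disagree on $\Lambda$. By one-step unfolding, their tails also disagree on $\Lambda$. The tails must start at different children, and some $\lambda_z$ distinguishes these children.

Let $M$ and $M'$ be copies of $M_\Theta$ on disjoint variables. They have size $O(n^2)$. For a subformula $\theta$ of $\Phi$, or the negation of one, put
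$$P=\neg\mathsf F_bM\wedge\bigl(M'\vee(\theta^\circ)_b\bigr).$$
Let $t$ be the first position of a $b$-play $\rho_0,\rho_1,\dots$ at which $\theta$ holds. Let $g<t$ be the last unsettled position before $t$, and make $M$ true exactly at $\rho_g$. If there is none, put $g=-1$ and make $M$ false everywhere. Then $P$ fails at all positions up to $g$.

If $\rho_t$ is unsettled, then $g=t-1$, and we make $M'$ true at $\rho_t$. If $\rho_t$ is settled, we make $M'$ false everywhere. In that case $P$ agrees with $\theta$ at the positions $g+1,\dots,t$, which are all settled. In both cases, $P$ first holds at $t$. ∎

## 5. Limits of the Normal Form

The translation of Theorem 4.5 nests goals, increases alternation, and relies on the classic semantics. We show in Subsection 5.1 that nesting is unavoidable. In Subsection 5.2, we show that alternation cannot be bounded and that the elementary semantics does not suffice.

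### 5.1 Nested goals

**Proposition 5.1 (SL[BG] vs SL[NG]).** *With one agent, the prenex sentence*
$$\langle\!\langle x\rangle\!\rangle\langle\!\langle y\rangle\!\rangle\langle\!\langle z\rangle\!\rangle(\mathsf X_x\mathsf X_zp\wedge\mathsf X_y\mathsf X_z\neg p)$$
*has no SL[BG] equivalent.*

*Proof.* In $\mathcal G_1$, the initial state has one successor $s$. From $s$ the agent chooses between two absorbing states, one of which is the only state labeled with $p$. The structure $\mathcal G_2$ has a second copy of $s$, also a successor of the initial state. The sentence fails in $\mathcal G_1$. It holds in $\mathcal G_2$, where $z$ can act differently at the two copies.

Let $h$ be the map from $\mathcal G_2$ to $\mathcal G_1$ that merges the copies. We show, by induction on the nesting of sentences, that an SL[BG] sentence has the same truth value at a state and at its image. Consider a sentence $\wp\psi$. By the inductive hypothesis, each goal in $\psi$ depends only on the $h$-image of the play of a single variable. The images of the paths from a state are exactly the paths from its image. So, in both structures, $\wp$ evaluates the same condition over the same set of paths. ∎

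### 5.2 Inherent non-elementariness

A *dependence map* for a prefix $\wp$ over a set $D$ extends each valuation in $D$ of the universal variables to all variables of $\wp$. The value of an existential variable may depend only on the universal variables before it. By Skolemization, a condition on valuations holds under the prefix $\wp$ iff it holds on the whole range of some dependence map.

The next definition is that of [MMPV14], stated in terms of what are called adjoint functions there.

**Definition 5.2 (Elementary Semantics).** The relation $\models_E$ on SL[NG] differs from $\models$ only on sentences $\wp\psi$. Such a sentence holds at $\rho$ if one can choose a dependence map over $\mathrm{Ac}$ for each track so that the following is true: $\chi,\rho\models_E\psi$ for every assignment $\chi$ whose actions at each track lie in the range of the map chosen for that track.

A *block* of a prefix is a maximal run of quantifiers of one kind. A monadic second-order (MSO) sentence is *monadic $\Sigma_k$* if it consists of $k$ alternating, possibly empty, blocks of set quantifiers, the first existential, followed by a first-order formula. Boolean combinations of such sentences are expressible in monadic $\Sigma_{k+1}$. We use the following result of Matz, Schweikardt, and Thomas.

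**Theorem 5.3 (Monadic Hierarchy [MST02]).** *For every $k\ge1$, some MSO-definable class of finite directed graphs is not definable in monadic $\Sigma_k$.*

With a finite non-empty directed graph $H=(V,E)$ we associate a CGS $\mathcal G_H$. It has agents $\alpha,\beta,\gamma$ and actions $V\times\{0,1\}$, so that each action names a vertex and a bit. Its states are:

- the unlabeled initial state $s_0$;
- each vertex $u$, labeled with $\mathit{eq}$, and also with $\mathit{edge}$ if $(u,u)\in E$;
- three absorbing states, labeled $\{\mathit{edge}\}$, $\{p\}$, and $\emptyset$.

Suppose that $\alpha$ and $\beta$ name $u$ and $v$ at $s_0$. If $u=v$, the game moves to $u$. Otherwise it moves to $\{\mathit{edge}\}$ if $(u,v)\in E$, and to $\emptyset$ if not. From a vertex, it moves to $\{p\}$ if the bit of $\gamma$ is $1$, and to $\emptyset$ otherwise.

The strategy of a variable $x$ thus determines a vertex $u_x$, the one it names at $s_0$. It also determines the set $Y_x$ of the vertices $u$ such that its bit at the track $s_0u$ is $1$. Every pair of a vertex and a set arises in this way.

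**Lemma 5.4 (Graph Translations).**

1. *For every MSO sentence $\eta$ there is an SL[BG] sentence $\Phi$, with next as its only temporal operator, such that $H\models\eta$ iff $\mathcal G_H\models\Phi$.*
2. *If every prefix of an SL[NG] sentence $\Psi$ has at most $k$ blocks, then $\{H:\mathcal G_H\models\Psi\}$ is definable by a Boolean combination of monadic $\Sigma_k$ sentences.*
3. *For every SL[NG] sentence $\Psi$, the class $\{H:\mathcal G_H\models_E\Psi\}$ is definable by a Boolean combination of monadic $\Sigma_1$ sentences.*

*Proof.* *[Item 1].* Put $\eta$ in prenex form and turn all its quantifiers into strategy quantifiers. Writing bindings as triples, translate the atoms by
$$x=y\;\mapsto\;\mathsf X_{(x,y,x)}\mathit{eq},\qquad
E(x,y)\;\mapsto\;\mathsf X_{(x,y,x)}\mathit{edge},\qquad
x\in Z\;\mapsto\;\mathsf X_{(x,x,Z)}\mathsf X_{(x,x,Z)}p .$$

*[Items 2 and 3, common part].* Consider formulas built from atoms and SL[NG] sentences by Boolean and temporal operators. The following facts hold in both semantics, uniformly in $H$.

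At an absorbing state, truth depends only on the label. At a track $s_0u$, it depends only on the label and on the bits that the free variables play there. This follows by induction, using (1). In the case of a sentence $\wp\psi$, both semantics reduce to a quantified Boolean formula over these bits.

At $s_0$, law (1) turns a formula into a Boolean combination of propositions, quantified sentences, and formulas $\mathsf X_b\theta$. By the preceding paragraph, each $\mathsf X_b\theta$ is equivalent to a Boolean combination of atoms
$$u_x=u_y,\qquad E(u_x,u_y),\qquad u_x\in Y_z .$$

We now use induction on the nesting of sentences, with a case distinction on the truth values at $s_0$ of the proper subsentences. It remains to treat a prefix $\wp$, on a set $K$ of variables, applied to a Boolean combination $\psi^*$ of the atoms just displayed.

*[Item 2].* Replace each quantifier on $x$ by two quantifiers of the same kind, on $u_x$ and $Y_x$. Represent $u_x$ by a singleton set, and move the first-order tests for being a singleton into the matrix. The result is a monadic $\Sigma_k$ sentence or the negation of one.

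*[Item 3].* Call a set $R\subseteq\{0,1\}^K$ *winning* if the quantified Boolean formula $\wp\,(c\in R)$ is true. By Skolemization, $R$ is winning iff some dependence map over $V\times\{0,1\}$ produces only bit vectors in $R$.

Suppose that each vertex $u$ is given a winning set $R_u$. Call a tuple $(u_x)_{x\in K}$ *safe* if $\psi^*$ holds for every choice of vectors $c_x\in R_{u_x}$ such that $c_x=c_y$ whenever $u_x=u_y$. Here the atom $u_x\in Y_z$ is read as $c_x(z)=1$.

We claim that $\wp\psi^*$ holds elementarily iff there are winning sets $R_u$ such that the first-order sentence "$\wp$, the tuple $(u_x)_x$ is safe" is true.

Given dependence maps as in Definition 5.2, let $R_u$ be the set of bit vectors produced by the map at $s_0u$. Elements of the ranges at different tracks can be combined freely. Hence every tuple of vertices produced by the map at $s_0$ is safe, and the first-order sentence is true. Conversely, given the sets $R_u$, choose at each $s_0u$ a map whose bit vectors lie in $R_u$, and at $s_0$ a map that produces only safe tuples. This proves the claim.

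Finally, represent the family $(R_u)_u$ by the set variables $Z_c=\{u:c\in R_u\}$, for $c\in\{0,1\}^K$. Both safety and the requirement that every $R_u$ be winning are first-order in these variables. The condition in the claim is therefore monadic $\Sigma_1$. ∎

**Theorem 5.5 (Inherent Non-Elementariness).** *Consider finite CGSs with three agents and no bound on the number of actions.*

1. *There is a next-time SL[BG] sentence $\Phi$ for which no SL[NG] sentence $\Psi$ satisfies $\mathcal G\models\Phi\Leftrightarrow\mathcal G\models_E\Psi$ on all these structures.*
2. *For every $k\ge1$, some next-time SL[BG] sentence has no SL[NG] equivalent on these structures whose prefixes have at most $k$ blocks.*

*Proof.* By Theorem 5.3, take an MSO-definable class of graphs outside monadic $\Sigma_2$ for Item 1, and outside monadic $\Sigma_{k+1}$ for Item 2. Translate it by Item 1 of Lemma 5.4. By Item 3 or Item 2 of that lemma, respectively, a sentence of the excluded kind would place the class in the level that it avoids. ∎

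## 6. Conclusion

The nested-goal fragment of [MMPV14] loses none of the expressive power of SL, but it is non-elementarily less succinct. In the worst case, each level of until crossed by the quantifiers costs one exponential, even for one agent and alternation-free sentences. Forced moves account for this cost, since without them a cubic translation exists. Techniques designed for prenex sentences therefore reach all of SL in principle, but no rewriting of elementary size can extend them to it. Nor can rewriting, at any cost, bring all of SL under the elementary semantics.

We leave two questions open. The first is whether the exact bound of Corollary 4.6 holds over a fixed set of propositions, where we have proved only the non-elementary bound of Corollary 3.5. The second is whether Item 1 of Theorem 5.5 extends to the variant of elementary dependence in [GBM18], in which a strategy may inspect earlier-quantified strategies along the whole current track.
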